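\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{asm}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hatw}{\widehat{w}}
\newcommand{\hatL}{\widehat{L}}

\title{Optimal Rates for Regularization-Based Continual Learning:\\ a Remainder Estimation Viewpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continual learner must perform well on tasks whose data it no longer has. Regularization-based methods replace the old losses by Taylor approximations, and the convergence guarantee of Yin et al.\ (2020) for these methods contains an error floor caused by the Taylor remainder. We determine when this floor can be removed. If the order of the tasks is adversarial, no learner with memory subexponential in the dimension can remove it. If the order is random, the remainder can be estimated from later tasks. This leads to a learner that visits each of $K$ smooth convex tasks once, stores a constant number of vectors, and comes within $O(K^{-2/3})$ of the loss of joint training. The best previous one-pass rate for tasks without a common minimizer was $O(K^{-1/2})$. We show that our rate is optimal, up to a universal constant, among all learners with subexponential memory. For strongly convex tasks we improve the one-pass rate from $1/K$ to $(\log K)/K^2$, which is optimal up to the logarithm. With finitely many samples per task, the bounds increase only by the statistical error of joint training.
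\end{abstract}

\section{Introduction}\label{sec:intro}

A model trained on one task after another tends to lose what it learned first. This effect is called \emph{catastrophic forgetting} \citep{mccloskey}, and \emph{continual learning} seeks to prevent it without retraining on all past data. Regularization-based methods do so by keeping a compact penalty in place of the old tasks \citep{kirkpatrick,zenke,ritter}.

\citet{yin} analyzed these penalties as second-order Taylor approximations of the old losses. Let $F$ be the average of $K$ convex task losses, with minimizer $w^*$ and minimum $F^*$, and let $\hatw_k$ be the model after task $k$. Their Theorem~3 shows that $T$ gradient steps on the regularized loss of the last task give
\begin{equation}\label{eq:yin}
F(w_T)-F^*\le \frac{\alpha}{T}+\beta,
\qquad\text{where}\qquad
\beta\ge\frac1{2K}\sum_{k=1}^{K-1}\Big(\delta\nm{w^*-\hatw_k}^2+\rho\nm{w^*-\hatw_k}^3\Big).
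\end{equation}
Here $\alpha$ and $\beta$ do not depend on $T$, $\delta$ bounds the error of the stored Hessians, and $\rho$ is the Lipschitz constant of the true Hessians. The floor $\beta$ need not decrease with more training or more tasks.

In this paper we ask how close any learner with limited memory can come to $F^*$. Our approach is to estimate the Taylor remainder of the old losses from the tasks that arrive later. Our contributions are the following.
\begin{itemize}
\item For smooth convex tasks in random order, we replace the right side of~\eqref{eq:yin} by
\[
O\bigg(\frac{\mu D^2}{K}+\Big(\frac{\mu\sigma^2D^4}{K^2}\Big)^{1/3}\bigg),
\]
where $\mu$ is the smoothness constant, $D$ is the initial distance to $w^*$, and $\sigma$ measures the conflict between tasks at $w^*$. Our learner uses two gradients per task, with no Hessians and no replay. For strongly convex tasks the rate is $O((\log K)/K^2)$.
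\item We prove lower bounds for every learner whose memory is subexponential in the dimension. They match the convex rate up to a constant and the strongly convex rate up to $\log K$. They also show that in adversarial order the cubic floor in~\eqref{eq:yin} is unavoidable.
\item With $n$ samples per task, we show that the convex bound increases by only $O(1/\sqrt{nK})$, with no dependence on the dimension.
\end{itemize}

\paragraph*{Notation} We write $[N]=\{1,\dots,N\}$, and $\nm{\cdot}$ is the Euclidean or operator norm. The letters $c,C$ denote positive universal constants that may change between occurrences; constants with subscripts are fixed. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$.

\section{Related Work}\label{sec:related}

\paragraph*{Convergence of continual learning}
The sharpest guarantees since \citet{yin} concern tasks with a common minimizer, that is, $\sigma=0$. This line began with linear regression \citep{evron}, where the rate $1/K$ is now known for random orders \citep{levinstein}. It has been extended to smooth convex losses through last-iterate bounds for stochastic gradient descent (SGD) \citep{attia,schliserman}. When $\sigma>0$, these SGD bounds contain a term of order $\sigma D/\sqrt K$.

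Visiting each task once in random order corresponds to one epoch of optimization without replacement \citep{nagaraj,sherman}. The best guarantee we know for smooth convex losses is due to \citet{liu}; see \citet{chenzhang} for the last iterate. For one epoch it is
\begin{equation}\label{eq:sgd}
O\big(\mu D^2/K+\sigma D/\sqrt K\big).
\end{equation}
For strongly convex losses, one epoch of SGD has error of order $1/K$ up to logarithms \citep{nagaraj}, and no constant step size does better \citep{safran}. The faster rates known for shuffling require several epochs, and hence access to old tasks.

\paragraph*{Variance reduction and stability}
Our training step is the SVRG step of \citet{johnson}. The closest algorithm is the streaming SVRG of \citet{frostig}, which also makes one pass with growing epochs. Moving a gradient estimate to a new point by means of gradient differences is the idea behind SARAH \citep{nguyen} and ROOT-SGD \citep{li}. Streaming SVRG and ROOT-SGD aim to match the statistical error of the empirical minimizer, as do estimators that accumulate Hessians \citep{luo}. We instead bound the error on the finite sum itself, at an accuracy below that statistical error. For this we use epochs that first grow and then shrink, together with a gradient estimate in which all past tasks keep equal weight. Earlier uses of variance reduction in continual learning revisit old data \citep{mavro,lin}. Our control of the loss on past tasks uses algorithmic stability \citep{hardt,lei}, in the form of swapping two entries of a permutation \citep{nagaraj,sherman,liu}.

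\paragraph*{Memory lower bounds}
\citet{arjevani} and \citet{dagan} proved lower bounds quadratic in the dimension for one-round and streaming problems with quadratic losses. \citet{chen} bounded the memory of continual PAC learning, and \citet{xu} that of updates which protect old regression tasks. Our bounds concern non-quadratic losses and hold up to exponential memory. They adapt the standard information argument for the one-way index problem \citep{kremer}.

\section{Problem Formulation}\label{sec:problem}

There are $K\ge2$ tasks. Task $k$ has a data distribution $\mathcal D_k$, a loss $\ell_k(w;z)$ with $w\in\R^d$, and a finite population loss $L_k(w)=\EE_{z\sim\mathcal D_k}\ell_k(w;z)$. Starting from a point $w_0$, the learner tries to minimize
\[
F(w)=\frac1K\sum_{k=1}^KL_k(w).
\]
The tasks arrive in an order $\pi(1),\dots,\pi(K)$. Unless stated otherwise, $\pi$ is a uniformly random permutation; the collection of tasks itself is arbitrary. At position $t$ the learner has access to a training loss $f_t$ for task $\pi(t)$, and afterwards it keeps only its own state. In Section~\ref{sec:opt} we take $f_t=L_{\pi(t)}$, and in Section~\ref{sec:gen} $f_t$ is an empirical loss. The learner knows $K$ and the constants in our assumptions.

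\section{Regularization by Remainder Estimation}\label{sec:approach}

Fix an anchor $a$ and suppose that we hold an estimate $v$ of $\nabla F(a)$. Up to a constant, $F(w)$ is the sum of $\ip{\nabla F(a)}{w-a}$ and a remainder. Quadratic regularizers model the remainder by a stored matrix. We model it by the remainder of the current task, which gives the approximate loss
\[
\ip{v}{w-a}+\big[f_t(w)-f_t(a)-\ip{\nabla f_t(a)}{w-a}\big].
\]
This is the current loss plus the linear penalty $\ip{v-\nabla f_t(a)}{w}$, up to a constant. The model is less noisy when the anchor is good, so we alternate between improving the anchor and moving $v$ to the new anchor.

\paragraph*{Schedule}
Choose an integer $1\le m\le K/12$, and let $J\ge1$ be the largest integer with $6\cdot2^Jm\le K$. For $j=0,\dots,2J$ define
\[
r_j=2^{\min\{j,\,2J-j\}},\qquad N_j=mr_j\ \ (j\ne J),\qquad N_J=\lfloor K/2\rfloor-2^{J+1}m .
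\]
Put $T_0=0$ and $T_{j+1}=T_j+2N_j$. Epoch $j$ consists of positions $T_j+1,\dots,T_{j+1}$. We call its first half $A_j$ and its second half $B_j$. The last $4m$ or $4m+1$ tasks lie in no epoch, although they count in $F$.

\paragraph*{Algorithm}
Let $a_0=w_0$ and $v_0=0$. Write $g_t^j=\nabla f_t(a_j)$ for $j\ge1$, and set $g_t^0=0$. In epoch $j$ we first run
\begin{equation}\label{eq:step}
x_{t+1}=x_t-\eta_j\big(\nabla f_t(x_t)-g_t^j+v_j\big),\qquad t\in A_j .
\end{equation}
The next anchor $a_{j+1}$ is $x_t$ for an index $t\in A_j$ drawn uniformly and independently in advance. We then use the tasks in $B_j$ to move the gradient estimate:
\begin{equation}\label{eq:slope}
v_{j+1}=\frac1{T_{j+1}}\Big(T_jv_j+\sum_{t\in A_j\cup B_j}g_t^j\Big)+\frac1{N_j}\sum_{t\in B_j}\big(g_t^{j+1}-g_t^j\big).
\end{equation}
The output is $\hatw=a_{2J+1}$. The sums are accumulated as tasks arrive, so the learner stores $O(1)$ vectors and evaluates at most two gradients per task.

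The step size is $\eta_j=\theta_j/\mu$. In the \emph{convex version}, $\theta_j=\frac12r_j^{-3/2}$ and each epoch starts from $x_{T_j+1}=w_0$. In the \emph{strongly convex version}, $\theta_j=\frac12r_j^{-1}$ and $x_{T_j+1}=a_j$.

\section{Optimization Analysis}\label{sec:opt}

We first study the algorithm on population losses, under the following assumptions.

\begin{asm}\label{asm:convex}
Each $L_k$ is convex and $\mu$-smooth on $\R^d$, that is, $\nabla L_k$ is $\mu$-Lipschitz.
\end{asm}

\begin{asm}\label{asm:opt}
$F$ has a minimizer $w^*$ with $\nm{w_0-w^*}\le D$ and $\frac1K\sum_{k}\nm{\nabla L_k(w^*)}^2\le\sigma^2$.
\end{asm}

Assumption~\ref{asm:opt} holds for some $D$ and $\sigma$ whenever $F$ has a minimizer. We need no assumption on Hessians.

\subsection{Convergence Analysis}

Two effects compete. When $m$ tasks remain, they can still change the average gradient by about $\sigma\sqrt m/K$, which costs $\sigma D\sqrt m/K$. On the other hand, $m$ tasks determine the remainder only to accuracy about $\mu D^2/m$. Our main result shows that the balance between these costs is attainable.

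\begin{theorem}[convex]\label{thm:convex}
Let Assumptions~\ref{asm:convex} and~\ref{asm:opt} hold. Run the convex version with $m=\lfloor\min\{K/12,(\mu DK/\sigma)^{2/3}\}\rfloor$, where $1/0=\infty$, and return $w_0$ if $m=0$. Then
\[
\EE F(\hatw)-F^*\lesssim\frac{\mu D^2}{K}+\Big(\frac{\mu\sigma^2D^4}{K^2}\Big)^{1/3}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Unlike~\eqref{eq:yin}, this bound tends to zero as $K$ grows, and it does not involve the learner's own trajectory. Its second term equals $(\mu D^2/K)^{1/3}(\sigma D/\sqrt K)^{2/3}$. Hence it is never worse than~\eqref{eq:sgd}, up to a constant, and for fixed $\mu,D$ and $\sigma>0$ it is better by a factor of order $K^{1/6}$. The gain is larger under strong convexity.

\begin{theorem}[strongly convex]\label{thm:strong}
Let Assumptions~\ref{asm:convex} and~\ref{asm:opt} hold, let each $L_k$ be $\lambda$-strongly convex, and put $\kappa=\mu/\lambda$. Run the strongly convex version with $m=\lceil C_0\kappa\rceil$, where $C_0$ is a sufficiently large universal constant. If $K\ge12m$, then
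\[
\EE F(\hatw)-F^*\lesssim\frac{\kappa\mu D^2}{K^2}+\frac{\kappa\sigma^2\log K}{\lambda K^2}.
\]
\end{theorem}

Appendix~\ref{app:upper} proves this result as well. Neither theorem contradicts the lower bounds $K^{-1/2}$ and $K^{-1}$ of stochastic optimization. Those concern the loss on new tasks drawn from a distribution, whereas $F$ is the loss on the $K$ tasks of the sequence.

\subsection{Worst-Case Lower Bounds}

We now allow the learner to store anything that fits in its memory, such as Hessians, higher derivatives or examples.

\begin{definition}
An \emph{$S$-bit learner} has a state in $\{0,1\}^S$. At position $t$ it computes a new state from $t$, the old state, the entire function $f_t$, and a random string that is independent of the tasks and not counted as memory. At position $K$ it outputs a vector $\hatw$ instead. These maps may be arbitrary measurable functions.
\end{definition}

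\begin{theorem}[lower bounds]\label{thm:lower}
There are universal constants $c,C,d_0>0$ with the following property. Let $d\ge d_0$, $K\ge2$, $\mu,D>0$, $\sigma\ge0$ and $\rho\in(0,\infty]$, and put $\bar\mu=\min\{\mu,\rho D\}$. Fix an $S$-bit learner with $S\le e^{cd}$.
\begin{enumerate}
\item[(i)] There are tasks satisfying Assumptions~\ref{asm:convex} and~\ref{asm:opt}, with $\rho$-Lipschitz Hessians and a common minimizer, and a fixed order, for which with probability at least $1/4$
\[
F(\hatw)-F^*\ge c\bar\mu D^2\qquad\text{and}\qquad\nm{\nabla F(\hatw)}\ge c\bar\mu D .
\]
\item[(ii)] There are tasks satisfying Assumptions~\ref{asm:convex} and~\ref{asm:opt}, with $\rho$-Lipschitz Hessians, for which in random order
\[
\EE F(\hatw)-F^*\ge c\min\bigg\{\bar\mu D^2,\ \frac{\bar\mu D^2}K+\Big(\frac{\bar\mu\sigma^2D^4}{K^2}\Big)^{1/3}\bigg\}.
\]
\item[(iii)] Let $\sigma>0$ and $C\le\kappa=\mu/\lambda\le K$. There are $\lambda$-strongly convex tasks satisfying Assumptions~\ref{asm:convex} and~\ref{asm:opt}, with $D^2$ replaced by $\mu\sigma^2/(\lambda^3K^2)$, for which in random order $\EE F(\hatw)-F^*\ge c\kappa\sigma^2/(\lambda K^2)$.
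\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part~(i) shows that the cubic floor in~\eqref{eq:yin} belongs to the problem, so some restriction such as random order is needed to remove it. Its bound on the loss is tight. Returning $w_0$ has error at most $\mu D^2/2$, and minimizing the sum of the second-order expansions at $w_0$ over the ball of radius $D$ has error at most $\rho D^3/3$. Shuffling alone does not repair~\eqref{eq:yin}: Appendix~\ref{app:lower} also gives tasks for which $\EE\beta\gtrsim\delta D^2+\rho D^3$ in random order, for all large $K$.

Part~(ii) matches Theorem~\ref{thm:convex}, combined with the trivial bound $\mu D^2/2$, in all of $\mu,\sigma,D$ and $K$. This remains true if the Hessians are $(\mu/D)$-Lipschitz. Part~(iii) matches Theorem~\ref{thm:strong} up to $\log K$, because for that value of $D$ the second term of the upper bound dominates. Our learner can be run with $O(d\log^2(dK))$ bits (Appendix~\ref{app:bits}), so it belongs to the class in Theorem~\ref{thm:lower} once $d\ge C\log\log(4K)$.

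\section{Generalization Analysis}\label{sec:gen}

Suppose now that task $k$ comes with at least $n$ independent samples from $\mathcal D_k$, independently of the other tasks and of $\pi$. Let $\hatL_k$ be its empirical loss, and run the algorithm on $f_t=\hatL_{\pi(t)}$. We still evaluate the output by the population loss $F$.

\begin{asm}\label{asm:sample}
Every $\ell_k(\cdot\,;z)$ is convex and $\mu$-smooth, and $\frac1K\sum_k\EE_z\nm{\nabla\ell_k(w^*;z)-\nabla L_k(w^*)}^2\le\nu^2$.
\end{asm}

\begin{theorem}\label{thm:gen}
Let Assumptions~\ref{asm:opt} and~\ref{asm:sample} hold. Run the convex version with
$m=\lfloor\min\{K/12,(\mu DK/\sigma)^{2/3},\mu D\sqrt{nK}/\nu\}\rfloor$, and return $w_0$ if $m=0$. Then
\[
\EE F(\hatw)-F^*\lesssim
\underbrace{\frac{\mu D^2}{K}+\Big(\frac{\mu\sigma^2D^4}{K^2}\Big)^{1/3}}_{\text{\rm cost of sequential access}}
+\underbrace{\frac{\nu D}{\sqrt{nK}}}_{\text{\rm cost of sampling}} .
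\]
If every $\ell_k(\cdot\,;z)$ is also $\lambda$-strongly convex, Theorem~\ref{thm:strong} holds with the additional term $\nu^2/(\lambda nK)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The sampling terms are the classical rates for learning from all $nK$ samples at once \citep{nemirovski}. For comparison, Theorem~4 of \citet{yin} bounds the gap between $F$ and the regularized training loss. It does not require convexity, but it contains Rademacher complexities, a term of order $n^{-1/2}$, and a cubic term that need not vanish as $n$ or $K$ grows.

\section{Conclusions}

For smooth convex tasks in high dimension, the best error achievable with subexponential memory is of constant order when the task order is adversarial, and of order $K^{-2/3}$ when it is random. A linear penalty, recalibrated on later tasks, attains the second rate. Our upper bounds hold in expectation, use the horizon $K$, and do not cover non-convex losses. Two gaps remain. One is the logarithm in the strongly convex case. The other is the nearly quadratic regime $\rho D\ll\mu$, where accurate Hessians can make~\eqref{eq:yin} smaller than our bound for moderate $K$.

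\appendix
\section*{Appendix}

\section{Proof of Theorems~\ref{thm:convex}, \ref{thm:strong} and~\ref{thm:gen}}\label{app:upper}

We treat the three theorems together. Put $s=0$ for population losses and $s=\nu/\sqrt n$ for empirical losses.

\paragraph*{Standard facts}
A convex $\mu$-smooth function $f$ on $\R^d$ satisfies \citep[Theorem~2.1.5]{nesterov}
\begin{align}
\nm{\nabla f(x)-\nabla f(x')}^2&\le\mu\ip{\nabla f(x)-\nabla f(x')}{x-x'},\label{eq:coco}\\
\nm{\nabla f(x)-\nabla f(x')}^2&\le2\mu\big(f(x)-f(x')-\ip{\nabla f(x')}{x-x'}\big).\label{eq:self}
\end{align}
If $z_1,\dots,z_l$ are drawn without replacement from $l'\ge2$ vectors with mean $\bar z$, then
\begin{equation}\label{eq:wor}
\EE\Big\|\frac1l\sum_{i=1}^lz_i-\bar z\Big\|^2=\frac{l'-l}{l(l'-1)}\,\EE\nm{z_1-\bar z}^2\le\frac{\EE\nm{z_1}^2}{l}.
\end{equation}
Let $\xi_t=\nabla f_t(w^*)$. The vectors $\nabla L_k(w^*)$ sum to zero, and given $\pi$ the sampling errors $\xi_t-\nabla L_{\pi(t)}(w^*)$ are independent and centered. Therefore
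\begin{equation}\label{eq:noise}
\EE\Big\|\sum_{t\le l}\xi_t\Big\|^2\le\frac{l(K-l)}{K-1}\sigma^2+ls^2 .
\end{equation}

\paragraph*{The schedule}
We have $6\cdot2^Jm\le K<12\cdot2^Jm$. Also $T_j=2m(2^j-1)$ for $j\le J$, and $K-T_{j+1}-2m(r_j+1)\in\{0,1\}$ for $j\ge J$. It follows that
\begin{equation}\label{eq:sched}
mr_j\le N_j\le4mr_j,\qquad K-1-T_{j+1}\ge N_j/2,\qquad\min\{T_j,K-T_j\}\le7N_j,
\end{equation}
that $T_{j+1}\le9T_j$ for $j\ge1$, and that $T_{2J+1}\ge K/2$. Define
\[
\tau_j=\eta_jN_j,\qquad W_j=\mu T_{j+1}^2/N_j\quad(0\le j\le2J),\qquad W_{2J+1}=W_{2J}.
\]
Then $W_{j+1}\asymp W_j$, $W_0=4\mu m$ and $W_{2J+1}\asymp\mu K^2/m$. In both versions of the algorithm, $\tau_0=\tau_{2J}=m/(2\mu)$, $\theta_j\le\frac12$ and $\sum_j\theta_j\le2$.

\paragraph*{Conditioning}
Let $\cF_t$ be generated by the data sets of all tasks, the random indices of the algorithm, $\pi(K)$, and $\pi(1),\dots,\pi(t)$. Given $\cF_t$, the functions $f_{t+1},\dots,f_{K-1}$ are a known collection in uniformly random order. For $\cF_t$-measurable points $x,x'$ define
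\[
G(x,x')=\EE\ip{\nabla f_{t'}(x)-\nabla f_{t'}(x')}{x-x'},\qquad t<t'<K .
\]
This does not depend on $t'$. If $x,x'$ are functions of $f_1,\dots,f_t$ and the random indices only, exchangeability allows $t'=K$ too. By~\eqref{eq:coco}, $\EE\nm{\nabla f_{t'}(x)-\nabla f_{t'}(x')}^2\le\mu G(x,x')$.

\paragraph*{Comparison runs}
We compare the algorithm with a second run, whose variables carry primes. There are two kinds.
\begin{itemize}
\item The \emph{reference run} has $x_t'=a_j'=w^*$ and $g_t^{\prime j}=\xi_t$ for all $j\ge0$. Its slopes start from $v_0'=0$ and obey~\eqref{eq:slope}, so $T_jv_j'=\sum_{t\le T_j}\xi_t$.
\item The \emph{$k$-th swapped run} is the algorithm with $f_k$ and $f_K$ exchanged and the same random indices. Its output is $\hatw^{(k)}$. For $k>T_{2J+1}$ we have $\hatw^{(k)}=\hatw$.
\end{itemize}
For either kind and $j\ge1$, put
\[
P_j=\max\big\{G(a_j,a_j'),\ \EE\nm{a_j-a_j'}^2/\tau_{j-1}\big\},\qquad p_j=W_jP_j .
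\]
For the reference run we also set $P_0=(\sigma^2+s^2)/\mu$ and $p_0=W_0P_0=4m(\sigma^2+s^2)$. When both kinds occur together, a superscript $(k)$ marks the swapped run and unmarked quantities belong to the reference run. Let $Q=\sum_{j=0}^{2J+1}p_j$ for the reference run.

\begin{lemma}\label{lem:ref}
In the convex version, $Q\lesssim\mu^2D^2K^2/m^2+m\sigma^2+Ks^2$. In the strongly convex version with $m\ge C_0\kappa$, $Q\lesssim\mu^2D^2+m\sigma^2\log K+Ks^2$.
\end{lemma}

\begin{lemma}\label{lem:swap}
In both cases of Lemma~\ref{lem:ref}, $\sum_{k\le T_{2J+1}}p^{(k)}_{2J+1}\lesssim K(\sigma^2+s^2)+Q$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:ref} and~\ref{app:swap}. To deduce the theorems, let
\[
\bar L_k(w)=L_k(w)-L_k(w^*)-\ip{\nabla L_k(w^*)}{w-w^*},
\]
so that $F-F^*=\frac1K\sum_k\bar L_{\pi(k)}$. By~\eqref{eq:self}, $\nm{\nabla\bar L_k}^2\le2\mu\bar L_k$. Smoothness and Young's inequality then give
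\begin{equation}\label{eq:perturb}
\bar L_k(w)\le2\bar L_k(w')+\mu\nm{w-w'}^2 .
\end{equation}
The pair $(\pi(k),\hatw^{(k)})$ has the same law as $(\pi(K),\hatw)$. Given $\pi$, the output $\hatw$ is independent of the data of task $\pi(K)$. Hence, by convexity,
\[
\EE\bar L_{\pi(k)}(\hatw^{(k)})\le\EE\ip{\nabla L_{\pi(K)}(\hatw)-\nabla L_{\pi(K)}(w^*)}{\hatw-w^*}=G(\hatw,w^*)\le P_{2J+1}.
\]
Moreover $\mu\EE\nm{\hatw-\hatw^{(k)}}^2\le\frac m2P^{(k)}_{2J+1}$. We apply~\eqref{eq:perturb} and Lemma~\ref{lem:swap}, and use $m\le K$ and $m(\sigma^2+s^2)\le p_0\le Q$, to obtain
\begin{equation}\label{eq:master}
\EE F(\hatw)-F^*\le\frac1{W_{2J+1}}\Big(2Q+\frac m{2K}\sum_{k\le T_{2J+1}}p^{(k)}_{2J+1}\Big)\lesssim\frac{mQ}{\mu K^2}.
\end{equation}

In the convex version, Lemma~\ref{lem:ref} turns this into
\[
\EE F(\hatw)-F^*\lesssim\frac{\mu D^2}m+\frac{m^2\sigma^2}{\mu K^2}+\frac{ms^2}{\mu K}.
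\]
Let $m_*=\min\{K/12,(\mu DK/\sigma)^{2/3},\mu D\sqrt K/s\}$, so that $m=\lfloor m_*\rfloor$. If $m\ge1$, each of the last two terms is at most the first, which is at most $2\mu D^2/m_*$. If $m=0$, then $F(w_0)-F^*\le\mu D^2/2\le\mu D^2/m_*$. Since
\[
\frac{\mu D^2}{m_*}=\max\bigg\{\frac{12\mu D^2}K,\ \Big(\frac{\mu\sigma^2D^4}{K^2}\Big)^{1/3},\ \frac{sD}{\sqrt K}\bigg\},
\]
Theorem~\ref{thm:convex} and the first part of Theorem~\ref{thm:gen} follow. In the strongly convex version $m\asymp\kappa$, so~\eqref{eq:master} and Lemma~\ref{lem:ref} give
\[
\EE F(\hatw)-F^*\lesssim\frac{\kappa\mu D^2}{K^2}+\frac{\kappa\sigma^2\log K}{\lambda K^2}+\frac{s^2}{\lambda K}.
\]
This proves Theorem~\ref{thm:strong} and the rest of Theorem~\ref{thm:gen}. \qed

\subsection{A Recursion for Pairs of Runs}\label{app:pair}

Both lemmas follow from one recursion. We begin with a single block of gradient steps.

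\begin{lemma}\label{lem:block}
Let $t$ range over at most $N$ consecutive positions below $K$. Let $x_t,x_t'$ be $\cF_{t-1}$-measurable, and suppose that $\Delta_t=x_t-x_t'$ satisfies
\[
\Delta_{t+1}=\Delta_t-\eta\big(\nabla f_t(x_t)-\nabla f_t(x_t')+y_t\big),
\]
where $0<\eta\mu\le\frac12$, $\EE\nm{y_t}^2\le Y$ and $\EE\nm{\EE[y_t\mid\cF_{t-1}]}^2\le Y/N$. Let $R$ be the initial value of $\EE\nm{\Delta_t}^2$. Then both $\max_t\EE\nm{\Delta_t}^2$ and $\eta\sum_tG(x_t,x_t')$ are at most $3R+9\eta^2NY$.
\end{lemma}

\begin{proof}
Write $G_t=G(x_t,x_t')\ge0$. Conditioning on $\cF_{t-1}$ and using Young's inequality gives $-2\eta\EE\ip{y_t}{\Delta_t}\le\EE\nm{\Delta_t}^2/N+\eta^2Y$. By~\eqref{eq:coco}, $\EE\nm{\Delta_{t+1}-\Delta_t}^2\le2\eta^2(\mu G_t+Y)$. Thus
\[
\EE\nm{\Delta_{t+1}}^2\le(1+1/N)\EE\nm{\Delta_t}^2-\eta G_t+3\eta^2Y .
\]
So $V_t=\EE\nm{\Delta_t}^2+\eta\sum_{t'<t}G_{t'}$ satisfies $V_{t+1}\le(1+1/N)V_t+3\eta^2Y$. The claim follows from $(1+1/N)^N\le3$.
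\end{proof}

Fix a comparison run. For the reference run we consider all $j\ge0$ and set $j_0=1$. For the $k$-th swapped run, with $k$ in epoch $i$, we consider $j\ge j_0:=i+1$. Define
\[
h_t^j=g_t^j-g_t^{\prime j},\qquad
\bar h^j=\frac1{K-1-T_j}\sum_{T_j<t<K}h_t^j,\qquad
e_j=T_j(v_j-v_j'-\bar h^j),\qquad E_j=\EE\nm{e_j}^2 .
\]
The vectors $\bar h^j$ and $e_j$ are $\cF_{T_j}$-measurable. We have $\EE\nm{h_t^j}^2\le\mu P_j$ at every position $t<K$ after the anchors $a_j,a_j'$ have been determined. For $j=0$ this holds because $h_t^0=-\xi_t$.

Set $q_j=0$ for a swapped run. For the reference run set
\[
q_j=\theta_j(\sigma^2N_j+s^2K)+
\begin{cases}W_jD^2/\tau_j&\text{in the convex version},\\0&\text{in the strongly convex version}.\end{cases}
\]

\begin{lemma}\label{lem:rec}
In both cases of Lemma~\ref{lem:ref}, $\sum_{j=j_0}^{2J+1}p_j\lesssim E_{j_0}+p_{j_0}+\sum_{j=j_0}^{2J}q_j$.
\end{lemma}

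\begin{proof}
\emph{Step 1: the slopes.} Subtracting~\eqref{eq:slope} for the two runs and using $T_{j+1}=T_j+2N_j$, we get
\[
e_{j+1}-e_j=\sum_{t\in A_j\cup B_j}(h_t^j-\bar h^j)-\frac{T_{j+1}}{N_j}\sum_{t\in B_j}(h_t^j-\bar h^j)+\frac{T_{j+1}}{N_j}\sum_{t\in B_j}(h_t^{j+1}-\bar h^{j+1}).
\]
The first two terms are centered given $\cF_{T_j}$. By~\eqref{eq:wor}, each has second moment at most $W_jP_j$. For the third term, condition on $\cF_{T_j+N_j}$, which determines both new anchors. The average of $h_t^{j+1}$ over $B_j$ and the vector $\bar h^{j+1}$ are then means of samples without replacement from the same collection. By~\eqref{eq:sched}, the sample sizes are $N_j$ and at least $N_j/2$. So the third term is conditionally centered as well, and
\begin{equation}\label{eq:third}
\EE\Big\|\frac{T_{j+1}}{N_j}\sum_{t\in B_j}(h_t^{j+1}-\bar h^{j+1})\Big\|^2\le6W_jP_{j+1}.
\end{equation}
It follows that $\EE\ip{e_j}{e_{j+1}-e_j}=0$ and
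\begin{equation}\label{eq:E}
E_{j+1}\le E_j+C(p_j+p_{j+1}).
\end{equation}

\emph{Step 2: the anchors.} Let $\zeta_j=v_j'$ for the reference run and $\zeta_j=0$ for a swapped run. On $A_j$ the two runs satisfy the recursion of Lemma~\ref{lem:block} with
\[
y_t=b_j+\bar h^j-h_t^j,\qquad b_j=v_j-v_j'-\bar h^j+\zeta_j .
\]
Here $b_j$ is $\cF_{T_j}$-measurable, and $\bar h^j-h_t^j$ is centered given $\cF_{T_j}$. Further, $\EE[h_t^j\mid\cF_{t-1}]$ is the average of $h^j_t,\dots,h^j_{K-1}$, a sample of size at least $N_j$. By~\eqref{eq:wor} we may therefore take $N=N_j$ and $Y=N_j\EE\nm{b_j}^2+\mu P_j$. Since the new anchors are the iterates at an independent uniform index, Lemma~\ref{lem:block} yields
\begin{equation}\label{eq:P}
P_{j+1}\le3R_j/\tau_j+9\tau_j\EE\nm{b_j}^2+9\theta_jP_j,\qquad R_j:=\EE\nm{x_{T_j+1}-x'_{T_j+1}}^2 .
\end{equation}

Let $j\ge j_0$. Then $b_j=e_j/T_j+\zeta_j$ and $W_j\tau_j/T_j^2\le81\theta_j$. For the reference run, \eqref{eq:noise} and~\eqref{eq:sched} give $T_j^2\EE\nm{\zeta_j}^2\lesssim\sigma^2N_j+s^2K$.

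In the convex version, $R_j\le D^2$ for the reference run and $R_j=0$ for a swapped run. In the strongly convex version, $R_j\le G(a_j,a_j')/\lambda\le P_j/\lambda$ and $\tau_j\ge m/(2\mu)$. Hence $3W_{j+1}R_j/\tau_j\le C\kappa p_j/m\le p_j/2$ if $C_0$ is large enough. Multiplying~\eqref{eq:P} by $W_{j+1}$, we obtain in every case
\begin{equation}\label{eq:p}
p_{j+1}\le\tfrac12p_j+C\theta_j(E_j+p_j)+Cq_j .
\end{equation}

\emph{Step 3: summation.} Let $X_j=E_{j_0}+p_j+\sum_{l=j_0}^jp_l$. By~\eqref{eq:E}, $E_j+p_j\lesssim X_j$. By~\eqref{eq:p},
\[
X_{j+1}-X_j=2p_{j+1}-p_j\le C\theta_jX_j+Cq_j .
\]
Since $\sum_j\theta_j\le2$, we conclude that $X_{2J+1}\le e^{2C}(X_{j_0}+C\sum_jq_j)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ref}}\label{app:ref}

For the reference run, \eqref{eq:E} and~\eqref{eq:P} also hold at $j=0$. There $E_0=0$, $R_0\le D^2$ and $b_0=\frac1{K-1}\sum_{t<K}\xi_t$. By~\eqref{eq:noise}, $\EE\nm{b_0}^2\le(\sigma^2+s^2)/m$. Hence $P_1\lesssim\mu D^2/m+(\sigma^2+s^2)/\mu$, and
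\[
p_0+p_1+E_1\lesssim\mu^2D^2+m(\sigma^2+s^2).
\]
By Lemma~\ref{lem:rec} it remains to sum the $q_j$. In the convex version,
\[
\theta_jN_j\le2mr_j^{-1/2},\qquad\frac{W_j}{\tau_j}=\frac{\mu^2T_{j+1}^2}{\theta_jN_j^2}\le\frac{2\mu^2K^2}{m^2}r_j^{-1/2}.
\]
Since $\sum_jr_j^{-1/2}\le7$, we get $\sum_jq_j\lesssim m\sigma^2+Ks^2+\mu^2D^2K^2/m^2$. In the strongly convex version $\theta_jN_j\le2m$ and $J\le\log_2K$, so $\sum_jq_j\lesssim m\sigma^2\log K+Ks^2$. \qed

\subsection{Proof of Lemma~\ref{lem:swap}}\label{app:swap}

Let $k$ lie in epoch $i$. By Lemma~\ref{lem:rec}, $p^{(k)}_{2J+1}\lesssim E^{(k)}_{i+1}+p^{(k)}_{i+1}$. The algorithm and the swapped run agree before position $k$, so they share $a_i$ and $v_i$. For $t\in\{k,K\}$ we have
\begin{equation}\label{eq:g}
\EE\nm{g_t^i-\xi_t}^2\le\mu P_i,\qquad\EE\nm{g_t^i}^2\le2(\sigma^2+s^2)+2\mu P_i .
\end{equation}
We will also use $\mu\le W_i/N_i$.

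Suppose first that $k\in A_i$, and write $G_k=G(x_k,w^*)$. The iterates of the two runs first differ by
\[
\Delta_{k+1}=-\eta_i\big[(\nabla f_k(x_k)-g_k^i)-(\nabla f_K(x_k)-g_K^i)\big].
\]
Adding and subtracting $\xi_k$ and $\xi_K$ gives $\EE\nm{\Delta_{k+1}}^2\le8\eta_i^2\mu(G_k+P_i)$. On the rest of $A_i$, Lemma~\ref{lem:block} applies with $y_t=0$. Hence
\[
P^{(k)}_{i+1}\le3\EE\nm{\Delta_{k+1}}^2/\tau_i\le12(G_k+P_i)/N_i .
\]
By~\eqref{eq:slope}, with $h$ referring to the swapped run,
\[
e^{(k)}_{i+1}=g_k^i-g_K^i+\frac{T_{i+1}}{N_i}\sum_{t\in B_i}(h_t^{i+1}-\bar h^{i+1}).
\]
Both runs see the same functions on $B_i$, and both new anchors are $\cF_{T_i+N_i}$-measurable, so the proof of~\eqref{eq:third} applies to the last term. Together with~\eqref{eq:g}, this gives
\[
E^{(k)}_{i+1}+p^{(k)}_{i+1}\lesssim\sigma^2+s^2+\frac{W_i}{N_i}(G_k+P_i).
\]

Suppose next that $k\in B_i$. The two runs then share $a_{i+1}$, so $p^{(k)}_{i+1}=0$, $\bar h^{i+1}=0$, and
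\[
e^{(k)}_{i+1}=g_k^i-g_K^i+\frac{T_{i+1}}{N_i}\big[(g_k^{i+1}-g_k^i)-(g_K^{i+1}-g_K^i)\big].
\]
The anchor $a_{i+1}$ uses neither $f_k$ nor $f_K$, so~\eqref{eq:g} also holds with $i+1$ in place of $i$. Therefore
\[
E^{(k)}_{i+1}\lesssim\sigma^2+s^2+\frac{W_i}{N_i}(P_i+P_{i+1}).
\]

Finally, $\sum_{k\in A_i}G_k=N_iG(a_{i+1},w^*)\le N_iP_{i+1}$. The positions in epoch $i$ thus contribute at most $C\big(N_i(\sigma^2+s^2)+p_i+p_{i+1}\big)$ in total. Summing over $i$ proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We encode exponentially many bits in one convex loss. The other losses select one of these bits, but they reveal which one only after the encoding loss has appeared for the last time.

Write $w=(x,y)\in\R^{d-1}\times\R$. For a universal $c_1>0$ and $d\ge d_0$, there are $N\ge e^{4c_1d}$ unit vectors $u_j\in\R^{d-1}$ with $|\ip{u_i}{u_j}|\le1/100$ for $i\ne j$. Indeed, by Hoeffding's inequality two independent normalized sign vectors violate this with probability at most $2e^{-(d-1)/20000}$, and a union bound applies. Let $U_j(w)=\frac12\nm{x-u_j}^2$. For $b\in\{\pm1\}^N$, let $z_j=(u_j,b_j)$.

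\begin{lemma}\label{lem:hard}
For every $b$ there is a nonnegative, convex, $1$-smooth function $\phi_b$ on $\R^d$ with $1$-Lipschitz Hessian such that, for every $j$, $\phi_b(z_j)=0$ and
\[
\phi_b(w)+U_j(w)\ge c\nm{w-z_j}\ge c\qquad\text{whenever }b_jy\le0 .
\]
\end{lemma}

\begin{lemma}\label{lem:info}
Let $b$ be uniform on $\{\pm1\}^N$ and independent of $(I,X,Y)$, where $I$ is uniform on $[N]$. Suppose that, for some probability measure $\mathbb P_0$, the law of $X$ given $I=j$ has a density $\Lambda_j$ with $\int\Lambda_j^2\,d\mathbb P_0\le e^{c_1d}$ for every $j$. Let $M\in\{0,1\}^S$ be a function of $(b,X)$, with $S\le e^{c_1d}$, and let $y$ be a real function of $(M,Y)$. If $d\ge d_0$, then $\Pr(b_Iy\le0)\ge1/4$.
\end{lemma}

The proofs are in Appendices~\ref{app:hard} and~\ref{app:info}. We first construct $2$-smooth tasks with $1$-Lipschitz Hessians, $w_0=0$ and $\nm{w^*}=\sqrt2$, and rescale them afterwards. Draw $b$ and $I$ uniformly and independently, and condition on the learner's random string. In each construction, $F=\alpha_1U_I+\alpha_2\phi_b$ for some $\alpha_1,\alpha_2>0$. Thus $w^*=z_I$ is a minimizer and $F^*=0$. Say that the learner \emph{fails} if its output has $b_Iy\le0$. By Lemma~\ref{lem:hard} and the convexity inequality $F(w)\le\nm{\nabla F(w)}\nm{w-z_I}$, failure implies
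\begin{equation}\label{eq:fail}
\min\{F(\hatw)-F^*,\ \nm{\nabla F(\hatw)}\}\ge c\min\{\alpha_1,\alpha_2\}.
\end{equation}

\paragraph*{Fixed order}
Let the first $\lfloor K/2\rfloor$ losses be $\phi_b$ and the others $U_I$. All of them are minimized at $z_I$, and $\alpha_1,\alpha_2\ge1/3$. Apply Lemma~\ref{lem:info} with $X$ constant, $Y=I$, and $M$ the state after the last copy of $\phi_b$. The learner fails with probability at least $1/4$. By averaging, the same holds for some fixed $(b,I)$.

\paragraph*{Random order without conflict}
Let one loss be $\phi_b$, one be $U_I$, and the rest be zero. With probability $1/2$, $\phi_b$ precedes $U_I$. Given any such order, Lemma~\ref{lem:info} applies as above. Hence some fixed instance has $\EE F(\hatw)-F^*\gtrsim1/K$.

\paragraph*{Random order with conflict}
Let $\sigma>0$ and $m=\lceil(100K^2/(c_1\sigma^2))^{1/3}\rceil$. If $m>K/2$, then $(\sigma/K)^{2/3}\lesssim1/K$ and the previous construction suffices. Otherwise put $K_0=\lfloor K/(2m)\rfloor\ge K/(4m)$. Draw independent vectors $\gamma_1,\dots,\gamma_K\sim\mathcal N(0,\omega^2\mathrm{Id}_{d-1})$ with $\omega^2=\sigma^2/(100(d-1))$, let $\bar\gamma$ be their mean, and define
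\[
L_k(w)=\frac1mU_I(w)+\ip{\gamma_k-\bar\gamma}{x}+\mathbf 1\{k\le K_0\}\,\phi_b(w).
\]
The linear terms cancel in $F$, and $\alpha_1,\alpha_2\ge1/(4m)$. We have $\nabla L_k(z_I)=(\gamma_k-\bar\gamma,0)$. By Markov's inequality, the bound $\sigma^2$ in Assumption~\ref{asm:opt} is violated with probability at most $1/100$.

The probability that one of the last $m$ tasks contains $\phi_b$ is at most $mK_0/K\le1/2$. Condition on an order $\pi$ in which none does. The loss $L_k$ depends on $I$ and the Gaussian vectors only through the coefficient $\gamma_k-\bar\gamma-u_I/m$. Let $X$ list these coefficients for the first $K-m$ positions, and let $Y$ list the others. The state $M$ after position $K-m$ is a function of $(b,X)$, and the output is a function of $(M,Y)$.

Given $I=j$, the vector $X$ is Gaussian with mean $-\mathbf 1\otimes u_j/m$ and covariance $\omega^2\Sigma\otimes\mathrm{Id}_{d-1}$, where $\Sigma=\mathrm{Id}_{K-m}-\mathbf 1\mathbf 1^\top/K$. Since $\Sigma\mathbf 1=(m/K)\mathbf 1$, the matrix $\Sigma$ is positive definite and $\mathbf 1^\top\Sigma^{-1}\mathbf 1\le K^2/m$. Let $\mathbb P_0$ be the centered Gaussian with the same covariance. Then
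\[
\int\Lambda_j^2\,d\mathbb P_0=\exp\Big(\frac{\mathbf 1^\top\Sigma^{-1}\mathbf 1}{\omega^2m^2}\Big)\le\exp\Big(\frac{100dK^2}{\sigma^2m^3}\Big)\le e^{c_1d},
\]
so Lemma~\ref{lem:info} applies. With probability at least $\frac18-\frac1{100}$, the instance satisfies Assumption~\ref{asm:opt} and the learner fails. By averaging and~\eqref{eq:fail}, some fixed admissible instance has
\[
\EE F(\hatw)-F^*\gtrsim1/m\gtrsim\min\{1,(\sigma/K)^{2/3}\}.
\]

\paragraph*{Rescaling}
Let $R=D/\sqrt2$, and replace each $L_k(w)$ by $\frac12\bar\mu R^2L_k((w-w_0)/R)$. The new losses are $\mu$-smooth, their Hessians are $\rho$-Lipschitz, and $\nm{w_0-w^*}=D$. Values are multiplied by $\bar\mu R^2/2$ and gradients by $\bar\mu R/2$. Using the constructions above with $2\sigma/(\bar\mu R)$ in place of $\sigma$ proves (i) and~(ii).

\paragraph*{Strongly convex tasks}
Apply (ii) with $\rho=\infty$, smoothness $\mu/2$ and conflict $\sigma/2$. It gives the lower bound $c_2\min\{\mu D^2,(\mu\sigma^2D^4/K^2)^{1/3}\}$ for a universal $c_2\le1/2$. Choose $D^2=c_2^3\mu\sigma^2/(\lambda^3K^2)$. For $\kappa\ge1/c_2$ this lower bound equals $\lambda D^2$.

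Given a learner, form a second one that adds $\frac\lambda2\nm{w-w_0}^2$ to each loss and passes it to the first. Let $L_k$ be the hard instance for the second learner. The modified losses are $\lambda$-strongly convex and $\mu$-smooth. Let $F_\lambda$ be their average and $w_\lambda$ its minimizer. From $F_\lambda(w_\lambda)\le F^*+\lambda D^2/2$ we get $\nm{w_\lambda-w_0}\le D$, $F(w_\lambda)-F^*\le\lambda D^2/2$, and
\[
\EE F_\lambda(\hatw)-F_\lambda(w_\lambda)\ge\frac{\lambda D^2}2=\frac{c_2^3\kappa\sigma^2}{2\lambda K^2}.
\]
The gradients of the modified losses at $w_\lambda$ are $\nabla L_k(w_\lambda)-\nabla F(w_\lambda)$. By~\eqref{eq:self}, their mean square is at most
\[
\frac1K\sum_k\nm{\nabla L_k(w_\lambda)}^2\le\frac{\sigma^2}2+2\mu(F(w_\lambda)-F^*)\le\frac{\sigma^2}2+\frac{c_2^3\kappa^2\sigma^2}{K^2}\le\sigma^2 .
\]
This proves (iii). \qed

\paragraph*{The floor in~\eqref{eq:yin} under random order}
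Fix $\sigma>0$ and take $K$ large enough that $m\le K/2$ in the construction with conflict. Given $\pi$ and the random string, a model computed from at most $K-m$ tasks is a function of $(b,X)$, whatever memory is used. Its $x$-component is within $1/2$ of at most one $u_j$. By the Cauchy--Schwarz inequality, it is within $1/2$ of $u_I$ with probability at most $(e^{c_1d}/N)^{1/2}$. Every minimizer of $F$ has $x=u_I$. After rescaling and averaging, some admissible instance therefore has $\EE\beta\gtrsim\delta D^2+\rho D^3$.

\subsection{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

Define
\[
l_j(w)=\ip{u_j}{x}-\frac{b_jy}{10}-\frac9{10},\qquad\Psi(w)=\sum_{j=1}^N\max\{l_j(w),0\}^3 .
\]
The function $\Psi$ is convex and $C^2$. Since $l_j(z_j)=0$ and $l_i(z_j)<0$ for $i\ne j$, it vanishes at every $z_j$.

The gradients of the $l_j$ have squared norm $1.01$ and pairwise inner products at most $0.02$. Suppose that $r$ of the $l_j$ are nonnegative at a point with $\nm w\le4$. Summing them gives $(0.9r)^2\le16(1.01r+0.02r^2)$, so $r\le32$. Thus $\Psi$, $\nabla\Psi$ and $\nabla^2\Psi$ are bounded by universal constants on this ball. The same holds for the Lipschitz constant of $\nabla^2\Psi$, which along any segment is piecewise affine with at most $32$ active terms on each piece.

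To extend these bounds to $\R^d$, fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,3]$ and $0$ on $[3.5,\infty)$. Fix also a smooth function $\psi$ that vanishes on $[0,2]$, with $0\le\psi''\le1$ everywhere and $\psi''=1$ on $[2.5,\infty)$. With $\bar w=w/\nm w$, the Hessian of $\psi(\nm w)$ is
\[
\psi''(\nm w)\,\bar w\bar w^\top+\frac{\psi'(\nm w)}{\nm w}(\mathrm{Id}-\bar w\bar w^\top).
\]
It lies between $0$ and $\mathrm{Id}$, is at least $\mathrm{Id}/6$ for $\nm w\ge3$, and has a universal Lipschitz constant. By the product rule, the Hessian of $\chi(\nm w)\Psi(w)$ has norm and Lipschitz constant at most a universal $C_1\ge1$ on $\R^d$. Put
\[
\phi_b(w)=c_3\big(\chi(\nm w)\Psi(w)+6C_1\psi(\nm w)\big).
\]
For $\nm w\le3$ both summands have positive semidefinite Hessians, and for $\nm w\ge3$ the Hessian of the second dominates that of the first. So $\phi_b$ is convex. For a small universal $c_3$ it is $1$-smooth with $1$-Lipschitz Hessian. It is nonnegative, and it vanishes at $z_j$ because $\nm{z_j}<2$.

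Now let $b_jy\le0$, so that $\nm{w-z_j}\ge1$. If $\nm w\le3$, then $\nm{w-z_j}\le5$, and either $\nm{x-u_j}\ge1/20$ or $l_j(w)\ge1/20$. In both cases $\phi_b(w)+U_j(w)\ge c$. If $\nm w>3$, then $\psi(\nm w)\ge\frac12(\nm w-2.5)^2\ge\nm w/24\ge\nm{w-z_j}/48$. \qed

\subsection{Proof of Lemma~\ref{lem:info}}\label{app:info}

Fix a value $x$ of $X$, and let $M_x=M(b,x)$ and $\varepsilon_j(b,x)=\EE_b[b_j\mid M_x]$. By Pinsker's inequality, $\frac12\EE_b\varepsilon_j^2$ is at most the mutual information between $b_j$ and $M_x$. The bits are independent, so these informations sum to at most the entropy of $M_x$, which is at most $S\ln2$. Hence $\sum_j\EE_b\varepsilon_j(b,x)^2\le2S$ for every $x$.

Let $\hat b=1$ if $y>0$ and $\hat b=-1$ otherwise. Since $b$ is independent of $(I,X,Y)$, we have $\EE[b_I\mid I,X,Y,M]=\varepsilon_I(b,X)$. By the Cauchy--Schwarz inequality,
\[
\EE[\hat b\,b_I]\le\frac1N\sum_j\int\Lambda_j(x)\,\EE_b|\varepsilon_j(b,x)|\,d\mathbb P_0(x)\le\Big(e^{c_1d}\cdot\frac{2S}N\Big)^{1/2}\le\sqrt2\,e^{-c_1d}\le\frac12
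\]
for $d\ge d_0$. Therefore $\Pr(b_Iy\le0)\ge\Pr(\hat b\ne b_I)\ge1/4$. \qed

\section{Finite Precision}\label{app:bits}

Consider the algorithm of Theorem~\ref{thm:convex} or~\ref{thm:strong} with $m\ge1$. Translate and rescale so that $w_0=0$, $\mu=1$ and $D+\sigma=1$. Then $\nm{\nabla L_k(0)}\le1+\sqrt K$. The bounds of both theorems are at least $K^{-C}$; for Theorem~\ref{thm:convex} this uses $\sigma\le DK$, which follows from $m\ge1$.

By~\eqref{eq:coco}, each map $x\mapsto x-\eta_j\nabla f_t(x)$ is nonexpansive. It follows from~\eqref{eq:step} and~\eqref{eq:slope} that if the stored vectors have norm at most $H\ge1$ at the start of an epoch, they have norm at most $K^CH$ throughout it. Likewise, one epoch amplifies a perturbation of the stored vectors by a factor of at most $K^C$. There are $O(\log K)$ epochs, so all norms and amplification factors are $K^{O(\log K)}$. Hence $O(\log^2K+\log d)$ bits per coordinate keep the output within any prescribed inverse power of $K$ of its exact value. By~\eqref{eq:perturb}, both bounds are preserved up to a constant factor.

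\end{document}
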